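# How much randomization is needed in dynamic games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures the failure of the no-mixing property in finite games with perfect information and payoffs in $[0,1]$. Chen, He, Sun and Xu showed that in two-player zero-sum games, a mixed subgame-perfect equilibrium can be replaced by any pure profile in its support. We ask how many randomized moves must be kept in other games if an error $\varepsilon$ in incentives and payoffs is allowed. The main result is a lower bound. For $\varepsilon\le1/100$ and $T\ge C\varepsilon^{-7}$, we construct a three-player game with at most $T$ stages and a deterministic equilibrium outcome, such that every subgame-perfect $\varepsilon$-equilibrium sustaining this outcome makes $\Omega(\varepsilon^{-2}\log^2T)$ randomized moves in expectation in some subgame. This order is also sufficient for every fixed number of players. With two players, or three players and a fixed sum, $O(\varepsilon^{-2})$ suffices in every subgame. Along the equilibrium path, $O(n\varepsilon^{-2})$ suffices for $n$ players. The last two bounds hold for every horizon, and are optimal for small $\varepsilon$ and long horizons.

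## 1 Introduction

In a game with perfect information, a mixed strategy cannot hide an action from later movers. It can still matter, because a lottery over continuations may provide incentives that no single continuation provides. Chen, He, Sun and Xu (2019) proved that this never happens in two-player zero-sum games. These games have the *no-mixing property*: every pure selection from the support of a subgame-perfect equilibrium is again such an equilibrium. Their examples show that in other games there may be no such selection.

Those examples leave room for an approximate theorem. Suppose that payoffs lie in $[0,1]$ and that we accept an error $\varepsilon$ in incentives and payoffs. One might hope that every equilibrium can then be simplified so that, in each subgame, the players toss a bounded expected number of coins, however long the game is. We show that this is true for two players and false for three, and we find the exact rate of growth.

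The table gives the worst-case order of the expected number of tosses that must be kept in finite games with at most $T$ stages. The number $n$ of players is fixed, $\varepsilon\le1/300$, and $T\ge C\varepsilon^{-7}$ for an absolute constant $C$. The first row is due to Chen et al.

| Class of games | Along the path | In the worst subgame |
|---|---|---|
| Two players, fixed sum | $0$ | $0$ |
| Two players; or three players, fixed sum | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $n\ge3$ players; or $n\ge4$ players, fixed sum | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log^2T$ |

To prove the lower bound, we let one player bet on the moves of another with geometrically growing stakes. If these moves are too predictable, either the bettor can stop with a small expected profit, or the moves are so biased against him that the third player refuses to take part. The bettor can collect the small profit many times. Deterring him therefore requires threats that contain many tosses, although no coin is tossed on the equilibrium path.

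Besides Chen et al. (2019), the closest work is Littman, Ravi, Talwar and Zinkevich (2006), who showed that the best equilibrium of a two-player game tree may require mixing. The amount of randomness needed in repeated games was studied by Neyman and Okada (2000), Budinich and Fortnow (2011), and Hubáček, Naor and Ullman (2015). There moves are simultaneous, randomness conceals actions, and the amount needed can be linear in the horizon. Althöfer (1994) and Lipton, Markakis and Mehta (2003) reduced the supports of strategies in normal-form games. We are not aware of earlier bounds on the number of randomized moves needed to approximate an equilibrium under perfect information.

Our upper bounds borrow three ideas. Continuation payoffs form a martingale that fixes the mover's coordinate, as in the bi-martingales of Aumann and Hart (1986). Controlling a rounding error by keeping its distribution invariant comes from online vector balancing; see Liu, Sah and Sawhney (2021), and Altschuler and Tikhomirov (2026) for product densities on a cube. Finally, we apply a theorem of Alon, Gunby, He, Shmaya and Solan (2022) on identifying a deviator.

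Section 2 sets out the model, and Section 3 gives a simple example. Section 4 contains the main result and shows that it needs three players. Section 5 proves the upper bounds for multi-player games. Section 6 assembles the table, and the Appendix proves a rounding lemma.

## 2 Model

### 2.1 Finite dynamic games

There are $n\ge2$ players. A game is a finite tree whose nodes are called histories. The root is $\emptyset$, and $ha$ is the successor of $h$ after action $a$. Each nonterminal history has one mover, who is either a player or Nature. Nature uses given probabilities. Each terminal history carries a payoff vector $u\in[0,1]^n$. The game has at most $T$ stages if no play contains more than $T$ moves. It has a fixed sum if $\sum_i u_i$ is constant.

Throughout, $0<\varepsilon\le1$, the symbol $|\cdot|$ denotes the Euclidean norm, and $\log$ is the natural logarithm.

### 2.2 Strategies and subgame-perfect equilibria

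A strategy profile $g$ assigns a distribution $g(h)$ over actions to each history at which a player moves. Let $u(g|h)$ be the expected payoff vector in the subgame at $h$.

**Definition 1 ($\varepsilon$-SPE).** A profile is an $\varepsilon$-SPE if no player can gain more than $\varepsilon$ in any subgame by changing his strategy. It is a subgame-perfect equilibrium (SPE) if no gain is possible.

**Definition 2 (tosses).** A *toss* of $g$ is a history at which a player moves and $g(h)$ is not a point mass. It is *balanced* if it uses two actions with probabilities in $[1/4,3/4]$. We write $N(g|h)$ for the expected number of tosses met when $g$ is played from $h$.

**Definition 3 ($\varepsilon$-reduction).** An $\varepsilon$-reduction of an SPE $f$ is an $\varepsilon$-SPE $g$ such that $\operatorname{support}g(h)\subseteq\operatorname{support}f(h)$ whenever a player moves at $h$, and $|u_i(g|h)-u_i(f|h)|\le\varepsilon$ for all $i$ and $h$.

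In a two-player fixed-sum game, Theorem 1 of Chen et al. (2019) gives reductions with no error and no tosses.

Given an SPE $f$, write $U(h)=u(f|h)$. If player $i$ moves at $h$, then
$$U_i(ha)\le U_i(h)\text{ for all }a,\quad\text{with equality for }a\in\operatorname{support}f(h).\tag{1}$$
Conversely, a profile whose continuation payoffs satisfy (1) is an SPE.

In proving upper bounds we may assume that $f$ uses at most two actions at each history. Indeed, a move that uses $k\ge3$ actions can be *split* into $k-1$ successive moves of the same player: the first action against the rest, then the second against the rest, and so on. Unused actions stay available at the first of these moves. This preserves (1). A reduction in the split game induces one in the original game with the same outcome distribution and no larger $N$.

We call a toss of such an $f$ a *coin*. At a coin $h$, actions $1$ and $0$ have probabilities $q$ and $1-q$, and we put $\Delta=U(h1)-U(h0)$. The mover's coordinate of $\Delta$ is zero.

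**Lemma 1.** *Let $g$ be a profile in the support of $f$. Suppose that vectors $V(h)\in\mathbb R^n$ satisfy the following conditions.*

1. *$|V_i(h)-U_i(h)|\le\varepsilon/2$ for all $i$ and $h$.*
2. *$V$ is a martingale under $g$ in every subgame.*
3. *No action of player $i$ changes $V_i-U_i$.*

*Then $g$ is an $\varepsilon$-reduction of $f$.*

*Proof.* At terminal histories, $|V_i-u_i|\le\varepsilon/2$. Hence $|u_i(g|h)-V_i(h)|\le\varepsilon/2$. By (1) and condition 3, $V_i$ is a supermartingale under any deviation of player $i$. So no deviation yields more than $V_i(h)+\varepsilon/2$. ∎

## 3 An example

We begin with a game in which tosses are needed just to reproduce the continuation payoffs.

**Proposition 1.** *For $n\ge2$ and $\varepsilon\le1/100$, there is an $n$-player game without Nature, with at most $n/(64\varepsilon^2)$ stages, and an SPE whose every $\varepsilon$-reduction $g$ satisfies $N(g|\emptyset)\ge(n-1)/(405\varepsilon^2)$.*

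*Proof.* Let $m=\lfloor1/(8\varepsilon)\rfloor\ge1/(9\varepsilon)$ and $\eta=1/(2m)\ge4\varepsilon$. Player 1 makes all the moves and always receives $0$. There is one phase for each player $k=2,\dots,n$. In that phase, player 1 chooses signs $\pm1$ until their sum $S$ reaches $\pm m$ or $m^2$ signs have been chosen. Player $k$ receives $1/2+\eta S$. Choosing all signs uniformly is an SPE, and during phase $k$ we have $U_k=1/2+\eta S$ for the current sum $S$.

Let $g$ be an $\varepsilon$-reduction. The process $M=u_k(g|\cdot)$ is a martingale under $g$ and stays within $\varepsilon$ of $U_k$. If a sign in phase $k$ has conditional mean $d$, it follows that $|d|\eta\le2\varepsilon$. Thus every move is a balanced toss.

Let $\sigma$ be the length of the phase, and let $P$ be the probability that it ends with $|S|=m$. The increments of $M$ are at most $3\eta/2$ in absolute value. If the phase ends with $|S|=m$, then $M$ has moved by at least $m\eta-2\varepsilon\ge3m\eta/4$. Orthogonality of martingale increments gives $E\sigma\ge Pm^2/4$. Also $E\sigma\ge(1-P)m^2$, so $E\sigma\ge m^2/5$. Summing over the phases proves the claim. ∎

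## 4 Games with at most three players

The bound in Section 3 does not grow with the horizon. Section 4.1 shows that the need for credible threats can force such growth. Section 4.2 rules it out for two players, and for three players with a fixed sum.

### 4.1 The main result

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For $\varepsilon\le1/100$ and $T\ge C\varepsilon^{-7}$, there is a three-player game without Nature, with at most $T$ stages and two actions at each move, and an SPE $f$ that reaches one terminal history, Out, with probability one. Every $\varepsilon$-SPE $g$ that reaches Out with probability at least $1/2$ satisfies*
$$\max_hN(g|h)\ge c\,\frac{\log^2T}{\varepsilon^2}.$$
*The bound remains true if only balanced tosses are counted.*

The theorem applies to every $\varepsilon$-reduction of $f$. It also applies to profiles that use different actions and different continuation payoffs off the path.

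*Proof of Theorem 1.* **Step 1: the game.** Fix an integer $m\ge1/\varepsilon$, and put
$$\theta=\frac{900\varepsilon}{m},\qquad Q=\lceil m^2e^{900\varepsilon m}\rceil,\qquad b=\frac1{4Q^2},\qquad b_t=b(1+\theta)^t.$$
The total stake $\beta=\sum_{t<m^2}b_t$ is at most $bQ$. Hence $\beta\le1/4$ and $\beta^2\le b/4$.

Player 3 is the *gambler*. We define games $\Gamma(k,W)$, where $k$ counts the remaining rounds and $W\in[0,1]$ is his wealth. If $k$ is odd, player 1 is the *banker* and player 2 is the *dealer*. If $k$ is even, these roles are exchanged. Payoffs in a round are listed in the order (banker, dealer, gambler).

If $k=0$ or $|W-1/2|\ge1/4$, then $\Gamma(k,W)$ is terminal with payoffs $(3/4,0,W)$. Otherwise the banker either *quits*, with payoffs $(3/4,0,1)$, or *stays*. If she stays, steps $t=0,1,\dots$ follow. At step $t$ the dealer has chosen signs $\xi_1,\dots,\xi_t$, and we set
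$$S_t=\sum_{l<t}\xi_{l+1},\qquad W_t=W+\sum_{l<t}b_l\xi_{l+1}\in[0,1].$$

- The gambler either *restarts*, which leads to $\Gamma(k-1,W_t)$, or *waits*.
- If he waits and $|S_t|=m$ or $t=m^2$, the game ends with payoffs $(3/4+S_t/(4m),\,0,\,W_t)$.
- If he waits at any other step, the dealer chooses $\xi_{t+1}\in\{-1,1\}$.

In the full game, the gambler first chooses between Out, with payoffs $(1,1,1/2)$, and entering $\Gamma(Q^2,1/2)$.

Under $f$, the gambler chooses Out and always waits, bankers stay, and dealers choose uniformly. The continuation payoffs at step $t$ are $(3/4+S_t/(4m),0,W_t)$. Every mover is indifferent between the two available actions, so $f$ is an SPE.

**Step 2: one round.** Let $g$ be any $\varepsilon$-SPE. Consider a history $h$ at which a banker has just stayed. Let $s\ge0$ be the maximum of $E[W_\tau-W]$ over the gambler's rules $\tau$ for when to restart in this round, with the signs drawn according to $g$.

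*Claim. If $s<b$ and the banker's payoff at $h$ is at least $3/4-2\varepsilon$, then $g$ makes at least $m^2/4$ balanced tosses in expectation from $h$.*

Let $b_tx_t$ be the maximal expected further gain in this stopping problem at step $t$. Then $x_t\ge0$ and $x_0<1\le\varepsilon m$. Write $E_t$ for expectation over the dealer's next sign, and put $d_t=E_t\xi_{t+1}$. Waiting one more step is feasible, so at every nonfinal step
$$x_t\ge d_t+(1+\theta)E_tx_{t+1}.\tag{2}$$

Now let all players follow $g$ from $h$. Let $\sigma$ be the number of signs chosen in this round, let $\rho$ be the probability of a restart, and put $X=E\sum_{t<\sigma}x_{t+1}$. The event $\{t<\sigma\}$ is decided before $\xi_{t+1}$ is drawn. Summing (2) therefore gives
$$ES_\sigma+\theta X\le x_0\le\varepsilon m.\tag{3}$$

After a restart, the new banker can secure $3/4$, so she receives at least $3/4-\varepsilon$. Since $u_1+u_2\le1$ at every terminal history other than Out, the old banker receives at most
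$$\frac14+\varepsilon\le\frac34+\frac{S_\sigma}{4m}-\frac15.$$
The hypothesis on her payoff thus implies
$$ES_\sigma\ge-8\varepsilon m+\tfrac45m\rho.\tag{4}$$
Together, (3) and (4) give $\theta X+\frac45m\rho\le9\varepsilon m$. Hence
$$X\le0.01m^2,\qquad\rho\le0.12.\tag{5}$$

We next show that the round is long. We have $m+S_t\ge0$, and $d_t\le x_t-E_tx_{t+1}$ by (2). Therefore
$$E(m+S_\sigma)^2-m^2=E\sigma+2E\sum_{t<\sigma}(m+S_t)d_t\le E\sigma+2E\sum_{t<\sigma}(m+S_t)(x_t-x_{t+1}).$$
Summation by parts turns the last sum into
$$mx_0-(m+S_\sigma)x_\sigma+\sum_{t<\sigma}\xi_{t+1}x_{t+1},$$
whose expectation is at most $m+X$. Using (4), (5) and $m\ge100$, we obtain
$$ES_\sigma^2\le E\sigma+2m+2X+16\varepsilon m^2\le E\sigma+0.2m^2.$$
If there is no restart, then $S_\sigma^2+\sigma\ge m^2$. So $0.88m^2\le2E\sigma+0.2m^2$, that is, $E\sigma\ge0.34m^2$.

Finally, (2) gives $\max\{d_t,0\}\le x_t$. Consequently
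$$E\sum_{t<\sigma}|d_t|\le2(1+X)-ES_\sigma\le2+0.02m^2+8\varepsilon m\le0.021m^2.$$
The expected number of signs with $|d_t|>1/2$ is thus at most $0.042m^2$. All other signs are balanced tosses, and $0.34-0.042>1/4$. This proves the claim.

**Step 3: accumulating the gains.** Suppose that $g$ makes fewer than $m^2/4$ balanced tosses in expectation in every subgame. Let $\varphi(W)=W-(W-1/2)^2$. We show by induction on $k\le Q^2$ that, in every copy of $\Gamma(k,W)$, the gambler's best reply to $g$ yields at least
$$\varphi(W)+kb/4.\tag{6}$$
This holds for terminal copies because $kb/4\le1/16$.

For a nonterminal copy, put $y=\varphi(W)+(k-1)b/4$, and note that $y+b/4\le13/16$. If the banker stays, an immediate restart secures $y$. If she quits with probability at least $1/2$, the gambler therefore secures $(1+y)/2\ge y+b/4$.

Otherwise her payoff after staying is at least $3/4-2\varepsilon$, since she cannot gain more than $\varepsilon$ by quitting for sure. The claim then forces $s\ge b$. As $\varphi'(W)\ge1/2$, an optimal rule $\tau$ satisfies
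$$E\varphi(W_\tau)\ge\varphi(W)+\varphi'(W)s-\beta^2\ge\varphi(W)+b/4.$$
By induction, the gambler secures $y+b/4$ when the banker stays. He receives $1$ when she quits. This proves (6).

In particular, entering and then playing a best reply yields at least $1/2+1/16$. If $g$ chooses Out with probability at least $1/2$, the gambler can gain at least $1/32>\varepsilon$. Hence every $\varepsilon$-SPE as in the theorem makes at least $m^2/4$ balanced tosses in expectation in some subgame.

**Step 4: the horizon.** Since $\varepsilon m\ge1$, the number of stages is at most
$$1+Q^2(2m^2+2)\le16m^6e^{1800\varepsilon m}\le\varepsilon^{-6}e^{2000\varepsilon m}.$$
Take $m=\lfloor\log T/(14000\varepsilon)\rfloor$. If $C$ is large enough, then $m\ge\log T/(28000\varepsilon)\ge1/\varepsilon$. The number of stages is at most $T^{6/7}T^{1/7}=T$, and the theorem follows. ∎

### 4.2 Bounds that do not depend on the horizon

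**Proposition 2.** *Consider a finite game, with or without Nature, that has two players, or three players and a fixed sum. Every SPE has an $\varepsilon$-reduction $g$ with $N(g|h)\le48/\varepsilon^2$ for all $h$.*

*Proof.* At all coins of player $i$, the vector $\Delta$ is a multiple of one vector $v^i$. For two players take $(0,1)$ and $(1,0)$. For three players take $(0,1,-1)$, $(1,0,-1)$ and $(1,-1,0)$.

Let $w=\varepsilon/4$. We attach numbers $e_i\in[-w,w]$ to each history, starting from zero, and put $V=U+\sum_ie_iv^i$. Successors inherit these numbers unless stated otherwise. Away from coins, $g$ follows $f$.

At a coin $h$ of player $i$, write $U(ha)=U(h)+x_av^i$, labelling the actions so that $x_0\le0\le x_1$. There are two cases.

- If $|e_i-x_a|\le w$ for some $a$, play that action for sure and replace $e_i$ by $e_i-x_a$ after it. Then $V$ does not move.
- Otherwise $x_0+w<e_i<x_1-w$. Mix so that $x_a$ has mean $e_i$, and replace $e_i$ by zero after both actions. Then $V$ moves by $(x_a-e_i)v^i$, which has mean zero and length greater than $w$.

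Lemma 1 shows that $g$ is an $\varepsilon$-reduction. Each coordinate of $V$ lies in an interval of length at most $2$, so its terminal value has variance at most $1$ in any subgame. Orthogonality of increments gives $w^2N(g|h)\le3$. ∎

## 5 Multi-player games

In general, one player's coins move payoffs in many directions, so the preceding argument does not apply. We instead start with a random error and preserve its distribution. Let $Z=(-1,1)^n$, and let $p$ be the probability density
$$p(z)=\prod_{k=1}^n\psi(z_k),\qquad\psi(x)=\tfrac{35}{32}\max\{1-x^2,0\}^3.$$

**Lemma 2.** *Let $q\in(0,1)$ and $D\in\mathbb R^n$. There is a measurable randomized rule that assigns to each $z\in Z$ a triple $(\pi,z^0,z^1)\in[0,1]\times Z\times Z$, with the following properties.*

*(a) Always, $z^0-z$ and $z^1-z$ are multiples of $D$, and*
$$\pi z^1+(1-\pi)z^0+(\pi-q)D=z.$$

*(b) Suppose that $z$ has density $p$, and that $a\in\{0,1\}$ is then drawn with probability $\pi$ of being $1$. Then $\Pr(a=1)=q$, and $z^a$ has density $p$ conditional on $a$.*

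*(c) If $z$ has density $p$, then $\Pr(0<\pi<1)\le6q(1-q)|D|^2$.*

The proof is in the Appendix. The bound in (c) is proportional to the variance of the step, which allows us to sum it over any horizon.

### 5.1 Tosses along the equilibrium path

Under the no-mixing property, an equilibrium is a lottery over pure equilibria. The next theorem is the counterpart for arbitrary payoffs. Its bound has the optimal order in both $n$ and $\varepsilon$, by Proposition 1.

**Theorem 2.** *Let $f$ be an SPE of a finite $n$-player game, with or without Nature. There is a lottery over $\varepsilon$-reductions $g$ of $f$ that induces the same distribution over terminal histories as $f$ and satisfies $E\,N(g|\emptyset)\le6n/\varepsilon^2$. In particular, some $\varepsilon$-reduction has $N(g|\emptyset)\le6n/\varepsilon^2$.*

*Proof of Theorem 2.* Let $w=\varepsilon/2$. Draw $z(\emptyset)$ with density $p$, and work down the whole tree. At a coin $h$, apply Lemma 2 to $z(h)$ with $D=\Delta/w$, using independent randomness. Let $g$ play action $1$ with probability $\pi$, and put $z(ha)=z^a$ for $a=0,1$. Elsewhere $g$ follows $f$. All other successors inherit $z$.

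For every realization of these draws, $V=U+wz$ satisfies the conditions of Lemma 1, by (a). So every realization $g$ is an $\varepsilon$-reduction. It is an ordinary strategy profile, and the draws need not be hidden from the players.

Now average over the draws. By (b) and induction, each history is reached with the same probability as under $f$, and conditional on reaching it, $z$ has density $p$. By (c),
$$E\,N(g|\emptyset)\le\frac6{w^2}\,E_f\sum_{\text{coins met}}q(1-q)|\Delta|^2\le\frac6{w^2}\sum_{k=1}^n\operatorname{Var}_f(u_k)\le\frac{6n}{\varepsilon^2}.\qquad∎$$

### 5.2 Tosses in every subgame

**Theorem 3.** *There is an absolute constant $C'$ such that, in every finite $n$-player game with at most $T$ stages, with or without Nature, every SPE has an $\varepsilon$-reduction $g$ with*
$$N(g|h)\le C'\,\frac{n\log^2(nT)}{\varepsilon^2}\quad\text{for all }h.$$

The plan is to restart the construction of Theorem 2 whenever too many tosses lie ahead. A deviator might provoke many restarts and collect a rounding error each time. We therefore name a suspect and make his possible gain very small.

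We use Theorem 2.5 of Alon et al. (2022), specialized to a finite tree. Nature is counted as an extra player, and any blame assigned to Nature is reassigned to player 1.

**Identification theorem.** *Let $g$ be a profile in a finite $n$-player tree, and let $B$ be a set of terminal histories with probability less than $\gamma$ under $g$. There is a map $j:B\to\{1,\dots,n\}$ such that, for each player $i$ and each strategy of $i$ against $g_{-i}$, the probability of reaching some $h\in B$ with $j(h)\ne i$ is at most $2\sqrt{n\gamma}$.*

*Proof of Theorem 3.* By (1) and Carathéodory's theorem, we can shrink each support of $f$ to at most $n$ actions without changing $U$. After splitting moves, the game has at most $nT$ stages. Put
$$L=\lceil\log_2(8n^3T^2)\rceil,\qquad w=\frac{\varepsilon}{119L},\qquad K=\frac{24n}{w^2}+10L.$$

**Step 1: runs.** A *run* is specified by an initial history, a player $j$ called the suspect, and an initial scale $r\in[4^{-L}w,2w]$. We define a random profile on the whole subgame, attaching a state $(r,z)$ to each history. Initially $z$ has density $p$. Write $w_j=r$ for the current scale, and $w_k=w$ for $k\ne j$.

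At a coin, label the actions so that $\Delta_j\ge0$. Call the coin *steep* if $\Delta_j/r>|\Delta|/w$. At a steep coin, $r<w$ and the mover is not $j$.

- At a steep coin, put $\delta=\min\{q,r/\Delta_j\}$ and play action $1$ with probability $q-\delta$. At all successors, keep $z$ and replace $r$ by $r'=r+\delta\Delta_j/4\le5r/4$.
- At any other coin, apply Lemma 2 as in Theorem 2, with $D_k=\Delta_k/w_k$. Here $|D|^2\le2|\Delta|^2/w^2$.
- Elsewhere follow $f$. Any part of the state that is not explicitly changed is inherited.

The scale never exceeds $2w$. Hence, along every play,
$$\sum_{\text{steep}}\log(r'/r)\le(2L+1)\log2\le2L.\tag{7}$$
At a steep coin we have $\delta|\Delta|\le4w(r'/r-1)\le5w\log(r'/r)$. Therefore
$$\sum_{\text{steep}}\delta|\Delta|\le10wL.\tag{8}$$
A steep coin remains a toss only if $r'=5r/4$. By (7), this happens at most $10L$ times on any play.

The scale depends only on the history and not on the draws. After averaging over the draws, play thus follows $f$, except that $q$ is replaced by $q-\delta$ at steep coins. Conditional on the history reached, $z$ has density $p$.

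Under this averaged law, the conditional expected increase of $U_k^2$ equals $q(1-q)\Delta_k^2$ at a coin that is not steep. It is at least $-2\delta|\Delta|$ at a steep coin, and is nonnegative elsewhere. By (8),
$$E\sum_{\text{not steep}}q(1-q)\Delta_k^2\le1+20wL\le2.$$
Lemma 2(c) now bounds the averaged expected number of tosses by $K$. For each specification of a run, fix one realization of the draws for which the expected number of tosses from the initial history is at most $K$.

The run *expires* at the first history from which its own profile would make more than $2K$ tosses in expectation. Such a history is nonterminal and comes strictly after the initial one. If all players follow the run, it expires with probability at most $1/2$, by Markov's inequality.

**Step 2: the profile.** A *block* consists of up to $L$ successive runs with the same suspect. The first has initial scale $2^{-L}w$. When a run expires, the next one starts at that history with half the current scale. The block ends at a terminal history or when its $L$th run expires.

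All scales lie in $[4^{-L}w,2w]$, as required. There are at most $L-1$ halvings, so along a whole block the sum in (7) is at most $2L\log2$. Thus (8) also holds for a whole block.

Start a block at the root with suspect 1. Whenever a block ends at a nonterminal history, start a new block there. If all players follow a block from its beginning, this happens with probability at most $2^{-L}$. Choose the new suspect by applying the identification theorem to the tree of the old block, with $\gamma=2^{1-L}$. Then, from the beginning of any block and for any strategy of player $i$,
$$\Pr(\text{a next block starts and its suspect is not }i)\le\frac1{nT}.\tag{9}$$

This defines a profile $g$ in the support of $f$. From any history, the current run contributes at most $2K$ expected tosses. Each later run contributes at most $K$ and is followed by another with probability at most $1/2$. Hence $N(g|h)\le4K$, which has the required order.

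**Step 3: payoffs within a block.** Put $\kappa=17wL=\varepsilon/7$. Let $h$ be a history in a block, and let $h^*$ be the history at which that block ends. We claim that every strategy of player $i$ against $g_{-i}$ satisfies
$$E\,U_i(h^*)\le U_i(h)+\kappa,\tag{10}$$
and that $|E\,U_i(h^*)-U_i(h)|\le\kappa$ if he follows $g$.

Consider $Y=U_i+w_iz_i$, which is always within $2w$ of $U_i$. By (1) and Lemma 2(a), an action of player $i$ cannot increase $Y$, and an action in the support of $f$ leaves it unchanged. At another player's steep coin, the expected change of $Y$ is at most $\frac54\delta|\Delta|$ in absolute value. At all remaining moves it is zero.

By (8), steep coins contribute at most $12.5wL$ in total. Each of the at most $L-1$ changes of run contributes at most $4w$. Passing between $Y$ and $U_i$ at the two endpoints contributes at most $4w$. Both claims follow.

For the suspect $j$, consider instead $\Phi=U_j+r(z_j+3)\ge U_j$. At a steep coin its expected change is
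$$-\delta\Delta_j+\tfrac14\delta\Delta_j(z_j+3)\le0.$$
At other moves it changes exactly as $Y$ does. A change of run cannot increase it, because the term $r(z_j+3)\ge2r$ is replaced by a term of size at most $4\cdot r/2$. So $\Phi$ is a supermartingale under every strategy of $j$. If $h$ is the beginning of the block, we obtain
$$E\,U_j(h^*)\le U_j(h)+4\cdot2^{-L}w\le U_j(h)+\frac{\kappa}{nT}.\tag{11}$$

**Step 4: the equilibrium condition.** Under $g$, the expected number of blocks met from any history $h$ is at most $3$. Step 3 gives
$$|u_i(g|h)-U_i(h)|\le3\kappa.$$

Now let player $i$ use any strategy from $h$. At most $nT$ blocks are met. By (10), the first two increase $U_i$ by at most $2\kappa$ in expectation. By (11), the later blocks with suspect $i$ add at most $\kappa$. By (9), the expected number of later blocks with another suspect is at most one, so by (10) they add at most $\kappa$.

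Player $i$ therefore receives at most $U_i(h)+4\kappa\le u_i(g|h)+\varepsilon$. Thus $g$ is an $\varepsilon$-reduction of $f$. ∎

## 6 Discussion

The upper bounds in the table of Section 1 are Proposition 2 and Theorems 2 and 3. The lower bounds come from Proposition 1 and Theorem 1 by adding players who never move. For three players with a fixed sum, take $n=2$ in Proposition 1 and give a third player $1-u_2$. For four players with a fixed sum, apply Theorem 1 with $3\varepsilon$, divide all payoffs by three, and give a fourth player one minus their sum. Further players receive zero.

The same orders hold if randomness is measured by the expected total Shannon entropy of the players' mixed actions. The upper bounds count two-action tosses in the split game, each of which uses at most one bit. The lower bounds count only balanced tosses.

Our upper bounds concern finite games and expected numbers of tosses. We have not optimized the constants or the condition $T\ge C\varepsilon^{-7}$. Theorem 3 is sharp in this range for each fixed $n\ge3$, but we do not know whether the factors $n$ and $\log^2T$ must multiply when both grow.

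## 7 Appendix

*Proof of Lemma 2.* If $D=0$, keep $z$, and take $\pi=1$ with probability $q$ and $\pi=0$ otherwise. Assume $D\ne0$, and put
$$\nu_0(y)=(1-q)\,p(y+qD),\qquad\nu_1(y)=q\,p(y-(1-q)D),\qquad\nu=\nu_0+\nu_1.$$
We use the variables $y^0=z^0-qD$ and $y^1=z^1+(1-q)D$. Property (a) says that these points lie on the line $z+\mathbb RD$ and that $\pi y^1+(1-\pi)y^0=z$. Property (b) says that the pair $(a,y^a)$ has density $\nu_a$. By Fubini's theorem, we may work on each line parallel to $D$ that meets $Z$.

Parametrize such a line as $y^*+xD$, and regard $p$, $\nu_0$ and $\nu_1$ as functions of $x$. Then $p$ is positive on a bounded open interval $J$. The functions $p$ and $\nu$ have the same mass and the same first moment.

**Step 1: the set $G=\{x:\nu(x)<p(x)\}$ is a nonempty open interval.** It is open by continuity, and nonempty because $\nu$ has mass outside $J$. On $J$,
$$\ell(x):=-\log p(x)=\text{const}-3\sum_\alpha\log|x-\alpha|,$$
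where $\alpha$ ranges over a finite nonempty list of points outside $J$. Thus
$$\ell''=3\sum_\alpha(x-\alpha)^{-2}>0,\qquad\ell''''=18\sum_\alpha(x-\alpha)^{-4}\le2(\ell'')^2.$$
Define $F$ by $\ell''=F(\ell')$. Then
$$F''(\ell')=\frac{\ell''''\ell''-(\ell''')^2}{(\ell'')^3}\le2.$$

On $J$, write $\nu/p=(1-q)A+qB$, where $A(x)=p(x+q)/p(x)$ and $B(x)=p(x-1+q)/p(x)$. Since $\ell$ is convex, $A$ is nonincreasing and $B$ is nondecreasing. Where both are positive, put
$$v_-=\ell'(x-1+q)<v=\ell'(x)<v_+=\ell'(x+q).$$
There $B'=(v-v_-)B$ and $-A'=(v_+-v)A$. Hence
$$\Big(\log\frac{B'}{-A'}\Big)'=(v_+-v_-)+\frac{F(v)-F(v_-)}{v-v_-}-\frac{F(v_+)-F(v)}{v_+-v}\ge0,$$
where the inequality follows from the concavity of $F(v)-v^2$.

So in the region where $A$ and $B$ are both positive, the derivative of $\nu/p$ changes sign at most once, from negative to positive. On the initial part of $J$ where $B=0$, the function $\nu/p$ is nonincreasing. On the final part where $A=0$, it is nondecreasing. Being continuous, it is therefore first nonincreasing and then nondecreasing on $J$. Thus $G$ is an interval.

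**Step 2: the rule.** Let $\mu=p-\nu$ on $G$. Let $\lambda_0=\nu-p$ to the left of $G$, and $\lambda_1=\nu-p$ to its right. Extend these three nonnegative functions by zero.

To the left of $G$ we have $\nu_1\le p$. Within $J$, this holds because $qB$ is nondecreasing and is less than one on $G$. To the left of $J$, we have $\nu_1=0$. Hence $\lambda_0\le\nu_0$, and by symmetry $\lambda_1\le\nu_1$. We obtain a decomposition into nonnegative terms,
$$p=(\nu_0-\lambda_0)+(\nu_1-\lambda_1)+\mu.$$
The functions $\mu$ and $\lambda_0+\lambda_1$ have the same mass $M>0$ and the same barycenter $\bar x\in G$. In particular,
$$H:=\int(\bar x-x_0)\lambda_0(x_0)\,dx_0=\int(x_1-\bar x)\lambda_1(x_1)\,dx_1>0.$$

Given a point $z$ with coordinate $x\in J$, proceed as follows.

- For $a=0,1$, with probability $(\nu_a-\lambda_a)(x)/p(x)$, put $\pi=a$ and $y^a=z$. For the unused action, put $z^{1-a}=z$.
- With probability $\mu(x)/p(x)$, draw the coordinates $(x_0,x_1)$ of $(y^0,y^1)$ from the probability density
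$$\frac{(x_1-x_0)\lambda_0(x_0)\lambda_1(x_1)}{MH},$$
and put $\pi=(x-x_0)/(x_1-x_0)$.

The second case uses the decomposition into two-point laws familiar from Skorokhod embedding. The rule is measurable. We draw only where the densities are positive, so $z^0,z^1\in Z$, and (a) holds.

If $x$ is weighted by $p$, the second case contributes
$$\frac{\lambda_1(x_1)}{MH}\iint(x-x_0)\mu(x)\lambda_0(x_0)\,dx\,dx_0=\lambda_1(x_1)$$
to the density of $(1,y^1)$. The first case contributes $\nu_1-\lambda_1$, so the total is $\nu_1$. The same calculation applies to action $0$. This proves (b).

**Step 3: the probability of a toss.** Integrating over all lines, we find
$$\Pr(0<\pi<1)=\int_{\mathbb R^n}\max\{p-\nu,0\}=\tfrac12\|\nu-p\|_1.$$
The density $p$ is twice continuously differentiable on $\mathbb R^n$. In Taylor's formula for $\nu-p$, the first-order terms cancel, and the integral remainders give
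$$\|\nu-p\|_1\le\tfrac12q(1-q)\,\|\partial_D^2p\|_1.$$
Log-concavity gives $\partial_D^2p\le(\partial_Dp)^2/p$ on $Z$. Since $\partial_D^2p$ has integral zero,
$$\|\partial_D^2p\|_1\le2\int_Z\frac{(\partial_Dp)^2}{p}=2|D|^2\int_{-1}^1\frac{(\psi')^2}{\psi}=21|D|^2.$$
Here the cross terms vanish because $\int\psi'=0$. Thus $\Pr(0<\pi<1)\le\frac{21}4q(1-q)|D|^2$, which proves (c). ∎
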